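# The Cost of Log-Concave Sampling with Function Values and Partial Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many samplers learn about their target one number at a time, through a value of the log-density or one of its partial derivatives. We ask how many such queries are necessary. For strongly log-concave targets in dimension $d$, with known mode and condition number $2\le\kappa\le d^{c}$, we prove that every randomized adaptive algorithm needs $\Omega(d\sqrt\kappa\log d)$ queries. This holds even when the answers are exact and the target is a centered Gaussian, and for Gaussians it is sharp up to a constant. For fixed $\kappa$ it is also sharp over all strongly log-concave targets: the complexity is $\Theta(d\log d)$, and the random-scan Gibbs sampler is optimal. A second argument gives $\Omega(d\sqrt\kappa)$ for all $\kappa\le d^{2/3-\delta}$. Both bounds hold against arbitrary linear measurements of the precision matrix.

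## 1 Introduction

Drawing samples from an unnormalized density is a basic step in Bayesian inference and machine learning, and the dimension $d$ often decides whether this step is affordable. When the log-density comes from a simulator, or is a sum of local terms, one value or one partial derivative can be about $d$ times cheaper than a gradient. The natural unit of cost is then a single number.

We consider targets $p\propto e^{-f}$ with $I\preceq\nabla^2f\preceq\kappa I$ and mode at the origin. A *scalar query* returns $f(x)$ or $v\cdot\nabla f(x)$. Random-walk Metropolis (Andrieu et al., 2024), the zigzag sampler (Lu and Wang, 2022) and the Gibbs sampler (Ascolani et al., 2024) all use only such queries.

Lower bounds have mostly been developed for full gradients. Chewi et al. (2023) proved that Gaussians require $\Omega(\sqrt\kappa\log d)$ gradient queries when $\kappa$ is at most a small power of $d$, and gave a matching algorithm. For general targets with $\kappa=2$, the gradient complexity lies between $e^{\Omega(\log^{1/3}d)}$ (Zhou and Suzuki, 2026) and $d^{o(1)}$ (OpenAI, 2026). Chatterji et al. (2022) treated noisy gradients. For exact scalar queries, we know of no lower bound in our range of $\kappa$ that is superlinear in $d$.

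One cannot simply multiply a gradient lower bound by $d$. For $\kappa=2$ the Gibbs sampler uses $O(d\log d)$ scalar queries, far fewer than $d\,e^{\Omega(\log^{1/3}d)}$. The proofs for matrix–vector products do not transfer either (Simchowitz et al., 2018; Braverman et al., 2020; Chewi et al., 2023). They use the fact that the unobserved part of a random matrix remains rotation invariant, and scalar queries destroy this property. Kacham and Woodruff (2023) do allow general linear measurements. They bound the number of adaptive rounds needed to recover a strong low-rank signal, a problem in which no condition number appears.

In this paper we work directly with the span of the measurements, and prove the following.

1. (Theorem 4.1) After $T$ adaptive linear measurements of a random symmetric matrix, its Chebyshev polynomials of degree well above $T/d$ remain unpredictable.
2. (Theorem 4.2) For $2\le\kappa\le d^c$, sampling requires $\Omega(d\sqrt\kappa\log d)$ scalar queries.
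3. (Theorem 4.3) For $2\le\kappa\le d^{2/3-\delta}$, sampling requires $\Omega(d\sqrt\kappa)$ scalar queries.
4. (Proposition 4.1) The bound of Theorem 4.2 is attained for Gaussians. For fixed $\kappa$ it is attained for all strongly log-concave targets.

The results have three limitations. (a) The exponent $c$ and the constants are small, and we have not optimized them. (b) For $\kappa$ between $d^c$ and $d^{2/3-\delta}$, the Gaussian complexity is determined only up to a factor $\log d$, and we do not determine it for larger $\kappa$. (c) We give no matching algorithm for non-Gaussian targets when $\kappa$ grows with $d$.

Section 2 describes the query model, Section 3 collects the tools, and Section 4 states the results. The appendices contain the proofs.

## 2 Sampling with scalar queries

An algorithm with budget $T$ has the following form.

> Draw a random seed. For $t=1,\dots,T$, use the seed and the earlier answers to choose a scalar query, and receive its exact answer. Return $X\in\mathbb R^d$.

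All choices are measurable, and computation is unrestricted. For a class $\mathcal C$ of potentials, $\mathsf T(\mathcal C)$ is the least budget with which some algorithm achieves $\mathrm{TV}(\mathrm{Law}(X),p)\le1/2$ for every $f\in\mathcal C$.

When $f(x)=\frac12x^\top\Lambda x$, we have
$$f(x)=\langle\tfrac12xx^\top,\Lambda\rangle,\qquad v\cdot\nabla f(x)=\langle\tfrac12(vx^\top+xv^\top),\Lambda\rangle .$$
Our lower bounds allow any *linear measurement* $\langle M_t,\Lambda\rangle$ with $M_t$ symmetric. By Gram–Schmidt, we may assume that $M_1,\dots,M_T$ are orthonormal, replacing any redundant measurement by a new one. Measuring $aI+bW$, with $a$ and $b\ne0$ known, is equivalent to measuring $W$. Bounds on what an algorithm can learn are proved for a fixed seed and then averaged over the seed.

## 3 Notation, assumptions and classical results

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $C$ denotes absolute constants, and $d$ is always sufficiently large.

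**Assumption 3.1.** The potential satisfies $f(0)=0$, $\nabla f(0)=0$ and $I\preceq\nabla^2f\preceq\kappa I$.

Let $\mathcal C_\kappa$ be the class of these potentials and $\mathcal G_\kappa$ its subclass of quadratics. Rescaling $x$ replaces $[1,\kappa]$ by any known interval $[\mu,\kappa\mu]$.

Set $\sigma^2=2/(d+1)$. Let $W$ be the symmetric matrix whose coordinates in an orthonormal basis of symmetric matrices are independent $N(0,\sigma^2)$ variables. Its law is orthogonally invariant, and $\mathbb EW^2=I$. For an algorithm that measures $W$, define
$$Z_t=\sigma M_t,\qquad g_t=\langle M_t,W\rangle/\sigma,\qquad S_t=\sum_{s\le t}Z_s^2,\qquad N_t=I-S_t .$$
Let $\mathcal F_t$ be generated by the first $t$ answers. Then $Z_t$ and $N_t$ are $\mathcal F_{t-1}$-measurable.

By induction on $t$, the $g_t$ are independent standard Gaussians, and given $\mathcal F_t$ the matrix $W$ has the law of
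$$V_t=\sum_{s\le t}g_sZ_s+P_t^\perp W'. \tag{1}$$
Here $W'$ is an independent copy of $W$, and $P_t^\perp$ projects onto the orthogonal complement of $M_1,\dots,M_t$.

Completing the measurements to a basis gives $S_t\preceq\mathbb EW^2=I$. Hence, for $t\le t'$,
$$0\preceq S_{t'}-S_t\preceq N_t,\qquad \|S_{t'}-S_t\|_{\rm op}\le\operatorname{tr}(S_{t'}-S_t)=\sigma^2(t'-t). \tag{2}$$

Let $\nu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are the Chebyshev polynomials $U_j$ given by
$$\sum_{j\ge0}z^jU_j(y)=(1+z^2-zy)^{-1}. \tag{3}$$
They satisfy $|U_j(y)|\le(j+1)\exp\big(j\sqrt{(|y|-2)_+}\big)$. The resolvent identity applied to (3) gives
$$U_j(V)-U_j(V')=\sum_{a+b=j-1}U_a(V)(V-V')U_b(V'). \tag{4}$$

We use two groups of known results.

**Theorem 3.1** (Erdős et al., 2012, Theorems 2.1 and 2.2). *Fix $\epsilon>0$ and set $r=2+d^{-2/3+\epsilon}$. With probability at least $1-d^{-2}$, we have $\|W\|_{\rm op}\le r$, and every interval $\mathcal J$ contains $d\,\nu(\mathcal J)\pm d^\epsilon$ eigenvalues of $W$.*

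On this event, integration by parts gives, for continuously differentiable $\varphi$,
$$\Big|\operatorname{tr}\varphi(W)-d\int\varphi\,\mathrm d\nu\Big|\le d^\epsilon\int_{-r}^r|\varphi'|. \tag{5}$$

**Theorem 3.2.**

- (Chewi et al., 2023) *For $\kappa\le d$, targets in $\mathcal G_\kappa$ can be sampled to any fixed total variation accuracy with $O(\sqrt\kappa\log d)$ gradient queries.*
- (Ascolani et al., 2024) *For $f\in\mathcal C_\kappa$, resampling a uniformly chosen coordinate from its conditional law multiplies $\mathrm{KL}(\cdot\,\|\,p)$ by at most $1-1/(\kappa d)$.*

## 4 Main results

Section 4.1 bounds what linear measurements can reveal. Sections 4.2 and 4.3 give the lower bounds in two ranges of $\kappa$, and Section 4.4 compares them with algorithms.

### 4.1 A degree bound for adaptive measurements

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $J$ be an integer with $\frac1{100}\log d\le J\le d^{c_0}$. If an algorithm makes $T\le c_0Jd$ linear measurements of $W$, then*
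$$\mathbb E\big\|\mathbb E[U_J(W)\mid\mathcal F_T]\big\|^2\le d^{-1/5}. \tag{6}$$
*Moreover, any two vectors $v,v'$ that it outputs satisfy*
$$\mathbb P\big(|v^\top U_J(W)v'|>d^{-1/12}|v||v'|\big)\le2d^{-1/30}. \tag{7}$$

The proof is in Appendix A. For comparison, $\mathbb E\|U_J(W)\|^2$ is about $d$. The theorem says that each additional degree costs $\Omega(d)$ measurements, as it does for a method based on matrix–vector products.

We use the $U_j$ because they play the role of Hermite polynomials for large random matrices (Biane and Speicher, 1998). To leading order, a measurement passes information from degree $j-1$ to degree $j$. A direct recursion of this kind amplifies its error terms by $e^{CT/d}$, which is too much when $\kappa$ is large. We avoid this with the first inequality in (2): a direction that has already been measured cannot pass on its information a second time.

### 4.2 Lower bound. Case 1: moderate condition number

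**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds for $2\le\kappa\le d^c$. For every algorithm that makes at most $c\,d\sqrt\kappa\log d$ linear measurements, some target in $\mathcal G_\kappa$ has $\mathrm{TV}(\mathrm{Law}(X),p)\ge1-o(1)$. In particular,*
$$\mathsf T(\mathcal C_\kappa)\ge\mathsf T(\mathcal G_\kappa)\ge c\,d\sqrt\kappa\log d .$$

The proof, in Appendix B, shows that a true sample violates (7) at a degree of order $\sqrt\kappa\log d$. Since a gradient consists of $d$ scalar queries, the theorem contains the Gaussian lower bound of Chewi et al. (2023) in this range of $\kappa$.

The same matrices are hard for optimization.

**Corollary 4.1.** *Under the same bounds on $\kappa$ and on the budget, every algorithm fails on some $f(x)=\frac12x^\top\Lambda x-x_1$ with $I\preceq\Lambda\preceq\kappa I$: with probability $1-o(1)$, its output is farther than $d^{-1/10}|x^*|$ from the minimizer $x^*$.*

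At this accuracy, the corollary matches the $O(d\sqrt\kappa\log(1/\varepsilon))$ cost of accelerated random search (Nesterov and Spokoiny, 2017).

### 4.3 Lower bound. Case 2: large condition number

**Theorem 4.3.** *There is an absolute constant $c_1>0$ such that, for every fixed $\delta>0$, all large $d$ and $2\le\kappa\le d^{2/3-\delta}$,*
$$\mathsf T(\mathcal G_\kappa)\ge c_1d\sqrt\kappa .$$
*The bound also holds for arbitrary linear measurements.*

The proof is in Appendix C. As in Simchowitz et al. (2018), we plant a vector in $W$ and bound how fast an algorithm can correlate with it. We measure progress by Fisher information, in the manner of the van Trees inequality (Gill and Levit, 1995). This information is exactly a quadratic form in $S_t$, so (2) applies without approximation.

### 4.4 Tightness of the lower bound

**Proposition 4.1.** *For $2\le\kappa\le d$, targets in $\mathcal G_\kappa$ can be sampled with $O(d\sqrt\kappa\log d)$ function values. For fixed $\kappa$, the random-scan Gibbs sampler handles all of $\mathcal C_\kappa$ with $O(d\log d)$ values and partial derivatives. Consequently,*
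$$\mathsf T(\mathcal G_\kappa)=\Theta(d\sqrt\kappa\log d)\quad(2\le\kappa\le d^c),\qquad \mathsf T(\mathcal C_\kappa)=\Theta(d\log d)\quad(\kappa\ge2\text{ fixed}).$$

Appendix D derives these upper bounds from Theorem 3.2. For fixed $\kappa$, Gaussians are thus as hard as general targets under scalar queries. By Zhou and Suzuki (2026), this is false under gradient queries.

## Appendix A. Proof of Theorem 4.1

Assume $\frac1{100}\log d\le J\le d^{1/4}$ and $T\le Jd$. The symbol $\Gamma$ denotes a quantity bounded by $CJ^C$, which may change from line to line. In particular, $\sigma^2T\le\Gamma$. We abbreviate $U_j=U_j(W)$ and set
$$D_j(t)=\mathbb E[U_j\mid\mathcal F_t],\qquad \Theta=\max_{j\le J}\|U_j\|_{\rm op}.$$
The first two lemmas describe these matrix martingales.

**Lemma A.1.** *For each fixed $q$, $\mathbb E\Theta^q\le C_qJ^q$. For $1\le j\le J$ and $0\le t\le t'\le T$,*
$$\|D_j(0)\|^2\le\Gamma d^{-3/4},\qquad \big(\mathbb E\|D_j(t')-D_j(t)\|^4\big)^{1/4}\le\Gamma\sigma\sqrt{t'-t},\qquad \mathbb E\|D_j(t)\|^4\le\Gamma .$$

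**Lemma A.2.** *For $2\le j\le J$,*
$$D_j(s)-D_j(s-1)=g_s\big(Z_sD_{j-1}(s-1)+D_{j-1}(s-1)Z_s\big)+R_j(s), \tag{8}$$
*where the $R_j(s)$ are martingale differences with $\sum_{s\le T}\mathbb E\|R_j(s)\|^2\le\Gamma/d$.*

For $j\ge1$, we track
$$A_j(t)=\sum_{s\le t}\mathbb E\|Z_sD_j(s-1)\|^2,\qquad B_j(t)=\sum_{s\le t}\mathbb E\|Z_sD_j(s-1)N_s^{1/2}\|^2 .$$
Both are at most $\Gamma$ by Lemma A.1. Set $\theta=\frac{\log d}{4J}\le25$ and $\rho=e^\theta$, so that $\rho^J=d^{1/4}$. Define
$$\mathbf A(t)=\sum_{j=1}^J\rho^jA_j(t),\qquad \mathbf B(t)=\sum_{j=1}^J\rho^jB_j(t).$$

**Proposition A.1.** *Let $h=e^{-50}/36$. If $t\le t'\le T$ and $\sigma^2(t'-t)\le h$, then*
$$\mathbf B(t')\le e^{C\theta}\mathbf B(t)+\Gamma,\qquad \mathbf A(t')\le e^{C\theta}\mathbf A(t)+C\mathbf B(t)+\Gamma .$$

We first deduce the theorem from these statements.

*Proof of Theorem 4.1.* Divide the measurements into $n\le C(T/d+1)$ intervals to which Proposition A.1 applies. Since $\mathbf A(0)=\mathbf B(0)=0$ and $n\le\Gamma$, iteration gives
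$$\mathbf A(T)\le\Gamma e^{C\theta n}\le\Gamma d^{CT/(Jd)}.$$
Martingale increments are orthogonal, so (8) yields
$$\mathbb E\|D_J(T)\|^2\le8A_{J-1}(T)+\Gamma d^{-3/4}\le\Gamma d^{-1/4+CT/(Jd)} .$$
For $J\le d^{c_0}$ and $T\le c_0Jd$, this proves (6) once $c_0$ is small.

Now let $v,v'$ be $\mathcal F_T$-measurable unit vectors. By (4), the gradient of $v^\top U_Jv'$ with respect to $W$ has norm at most $J\Theta^2$. The Gaussian Poincaré inequality for the conditional law (1) gives
$$\mathbb E(v^\top U_Jv')^2\le\mathbb E\|D_J(T)\|^2+\sigma^2J^2\,\mathbb E\Theta^4\le2d^{-1/5}.$$
Markov's inequality proves (7). ∎

### A.1 Proofs of Lemmas A.1 and A.2

*Proof of Lemma A.1.* Apply Theorem 3.1 with $\epsilon=1/8$. The median of $\|W\|_{\rm op}$ is at most $2+d^{-1/2}$. By Gaussian concentration, $\sqrt d\,(\|W\|_{\rm op}-2)_+$ therefore has subgaussian tails with absolute constants. Since $J\le d^{1/4}$, the bound on $U_j$ stated after (3) gives the moments of $\Theta$.

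Orthogonal invariance gives $D_j(0)=d^{-1}(\mathbb E\operatorname{tr}U_j)I$. For $j\ge1$ we have $\int U_j\,\mathrm d\nu=0$, and (4) gives $|U_j'|\le\Gamma$ on $[-r,r]$. Use (5) on the event of Theorem 3.1. On its complement, use $|\operatorname{tr}U_j|\le d\Theta$ and Cauchy–Schwarz. We obtain $|\mathbb E\operatorname{tr}U_j|\le\Gamma d^{1/8}$, which is the first bound.

Next, build $V_t$ and $V_{t'}$ in (1) from the same $W'$. Each has the law of $W$, and
$$D_j(t')-D_j(t)=\mathbb E[U_j(V_{t'})-U_j(V_t)\mid\mathcal F_{t'}].$$
Moreover,
$$V_{t'}-V_t=\sum_{t<s\le t'}\big(g_s-\langle M_s,W'\rangle/\sigma\big)Z_s,$$
so its squared norm has the law of $2\sigma^2\chi^2_{t'-t}$. The second bound follows from (4) and the inequalities of Jensen and Hölder. The first two bounds imply the third. ∎

*Proof of Lemma A.2.* Given $\mathcal F_{s-1}$, write $D_j(s)=\phi(g_s)$, where
$$\phi(g)=\mathbb E_{W'}U_j\Big(\sum_{i<s}g_iZ_i+gZ_s+P_s^\perp W'\Big).$$
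Its Hermite expansion gives
$$\mathbb E_g\|\phi(g)-\mathbb E_g\phi-g\,\mathbb E_g\phi'\|^2\le\tfrac12\mathbb E_g\|\phi''\|^2 .$$
By (4), the second derivative of $U_j$ along $Z_s$ is $2\sum_{a+b+e=j-2}U_aZ_sU_bZ_sU_e$. Its norm is at most $J^2\Theta^3\sigma^2$. The expected squares of these errors thus sum to at most $T\Gamma\sigma^4\le\Gamma/d$.

The linear coefficient is
$$\mathbb E_g\phi'=\sum_{a+b=j-1}\mathbb E[U_aZ_sU_b\mid\mathcal F_{s-1}].$$
The terms with $a=0$ or $b=0$ are those displayed in (8). Fix $a,b\ge1$. Conditional Jensen and the orthonormality of the $M_s$ give
$$\sum_s\mathbb E\big\|\mathbb E[U_aZ_sU_b\mid\mathcal F_{s-1}]\big\|^2\le\mathbb E\sum_s\big\|\mathbb E[U_aZ_sU_b\mid\mathcal F_T]\big\|^2\le\sigma^2\,\mathbb E\big\|\mathbb E[U_a\otimes U_b\mid\mathcal F_T]\big\|^2 .$$

Let $\widetilde W$ be a conditionally independent copy of $W$ given $\mathcal F_T$, and put $\zeta_a=\langle U_a(W),U_a(\widetilde W)\rangle$. The last expectation equals $\mathbb E\zeta_a\zeta_b$. The conditional mean of $\zeta_a$ is $\|D_a(T)\|^2$. Its gradient in $W$ has norm at most $J\Theta^2\widetilde\Theta\sqrt d$, and the symmetric bound holds for $\widetilde W$. The Poincaré inequality and Lemma A.1 give
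$$\mathbb E\zeta_a^2\le\mathbb E\|D_a(T)\|^4+\Gamma\sigma^2d\le\Gamma .$$
Each pair $(a,b)$ therefore contributes at most $\Gamma/d$. There are fewer than $J$ pairs, and the lemma follows. ∎

### A.2 Proof of Proposition A.1

We measure the parts of $D_j$ that lie in unmeasured directions, on one side or on both, by
$$u_j(t)=\mathbb E\|N_t^{1/2}D_j(t)\|^2,\qquad w_j(t)=\mathbb E\|N_t^{1/2}D_j(t)N_t^{1/2}\|^2 .$$
The next lemma bounds them by differences between consecutive degrees. The one after it shows that they control progress over a short interval.

**Lemma A.3.** *For $2\le j\le J$ and $t\le T$,*
$$u_j(t)\le A_{j-1}(t)-A_j(t)+B_{j-1}(t)+\Gamma d^{-1/4},$$
$$w_j(t)\le2B_{j-1}(t)-2B_j(t)+\Gamma d^{-1/4}.$$

*Proof.* Fix $s$, and abbreviate
$$Z=Z_s,\quad N=N_s,\quad D=D_j(s-1),\quad F=D_{j-1}(s-1),\quad \Delta=D_j(s)-D .$$
We have $N_{s-1}=N+Z^2$ and $\mathbb E[\Delta\mid\mathcal F_{s-1}]=0$. Therefore
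$$u_j(s)-u_j(s-1)=-\mathbb E\|ZD\|^2+\mathbb E\|N^{1/2}\Delta\|^2,$$
$$w_j(s)-w_j(s-1)\le-2\mathbb E\|ZDN^{1/2}\|^2+\mathbb E\|N^{1/2}\Delta N^{1/2}\|^2 .$$
In the second line we dropped $-\mathbb E\|ZDZ\|^2$.

Sum over $s\le t$. The initial values are at most $\Gamma d^{-3/4}$. Also $\sum_s\mathbb E\|ZF+FZ\|^2\le\Gamma$. By Lemma A.2 and Cauchy–Schwarz, we may thus replace $\Delta$ by $ZF+FZ$ at a total cost of $\Gamma d^{-1/2}$. Since $N\preceq I$,
$$\|N^{1/2}(ZF+FZ)\|^2\le\|ZF\|^2+\|ZFN^{1/2}\|^2+2\operatorname{tr}(FZNFZ),$$
$$\|N^{1/2}(ZF+FZ)N^{1/2}\|^2\le2\|ZFN^{1/2}\|^2+2\operatorname{tr}(NFZNFZ).$$
The squared norms give the stated terms. It remains to prove
$$\sum_{s\le T}\mathbb E|\operatorname{tr}(K_sZ_sK'_sZ_s)|\le\Gamma d^{-1/4}, \tag{9}$$
where each of the sequences $K_s,K'_s$ is $D_{j-1}(s-1)$ or $N_sD_{j-1}(s-1)$.

Split time into blocks of length at most $\ell=\lceil\sqrt d\rceil$. By Lemma A.1 and (2), both sequences stay within $L^2$ distance $\Gamma d^{-1/4}$ of their first values in a block. Since $|\operatorname{tr}(KZK'Z)|\le\sigma^2\|K\|\|K'\|$, freezing them in each block changes the sum by at most $T\sigma^2\Gamma d^{-1/4}\le\Gamma d^{-1/4}$.

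For frozen $K,K'$, orthonormality gives $\sum_s\|KM_sK'\|^2\le\|K\|^2\|K'\|^2$. One block therefore contributes at most $\sigma^2\sqrt\ell\,\mathbb E\|K\|\|K'\|$. The blocks together contribute at most $(T/\ell+1)\sigma^2\sqrt\ell\,\Gamma\le\Gamma d^{-1/4}$. This proves (9). ∎

Now fix $t\le t'$ with $\sigma^2(t'-t)\le h$, and put $P=N_t^{1/2}$. For a matrix martingale $Y$ on $\{t,\dots,t'\}$, define
$$(\mathcal LY)(s)=\sum_{t<i\le s}g_iZ_iY(i-1),\qquad \|Y\|_2^2=\mathbb E\|Y(t')\|^2,$$
$$[Y]^2=\|\mathcal LY\|_2^2=\sum_{t<s\le t'}\mathbb E\|Z_sY(s-1)\|^2 .$$
The map $Y\mapsto[Y]$ is a seminorm. Conditional Jensen lets us replace $Y(s-1)$ by $Y(t')$ for an upper bound, and then (2) gives
$$[Y]\le\|PY\|_2,\qquad [Y]\le\sqrt h\,\|Y\|_2 . \tag{10}$$
We also have $[YP]\le[Y]$ and $\mathcal L(YP)=(\mathcal LY)P$.

Put $\alpha_j=[D_j]$ and $\beta_j=[D_jP]$. Since $N_s\preceq N_t$ for $s\ge t$,
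$$A_j(t')-A_j(t)=\alpha_j^2,\qquad B_j(t')-B_j(t)\le\beta_j^2. \tag{11}$$

**Lemma A.4.** *With $\varepsilon=(\Gamma/d)^{1/2}$,*
$$\alpha_j\le\sqrt{u_j(t)}+2\sqrt h\,\alpha_{j-1}+\varepsilon\qquad(2\le j\le J),$$
$$\beta_j\le\sqrt{w_j(t)}+\sqrt{w_{j-1}(t)}+\sqrt h\,(\beta_{j-1}+2\beta_{j-2})+2\varepsilon\qquad(3\le j\le J).$$

*Proof.* Let $L_j=\mathcal LD_{j-1}$, so that $\|L_j\|_2=\alpha_{j-1}$ and $\|L_jP\|_2=\beta_{j-1}$. Summing (8) gives
$$D_j=D_j(t)+L_j+L_j^\top+\bar R_j, \tag{12}$$
where $\bar R_j$ is a martingale with $\|\bar R_j\|_2\le\varepsilon$. Apply the first bound of (10) to $D_j(t)$ and the second to the other terms. This proves the estimate for $\alpha_j$.

Multiplying (12) by $P$ on the right gives, in the same way,
$$\beta_j\le\sqrt{w_j(t)}+\sqrt h\,\beta_{j-1}+[L_j^\top]+\varepsilon .$$
To bound $[L_j^\top]$, use (12) at degree $j-1$ to write $L_j=L'+L''$, where
$$L'=\mathcal L\big(D_{j-1}(t)+L_{j-1}+\bar R_{j-1}\big),\qquad L''=\mathcal L(L_{j-1}^\top).$$
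By (10),
$$[L'^\top]\le\|L'P\|_2=\big[(D_{j-1}(t)+L_{j-1}+\bar R_{j-1})P\big]\le\sqrt{w_{j-1}(t)}+\sqrt h\,\beta_{j-2}+\varepsilon,$$
$$[L''^\top]\le\sqrt h\,\|L''\|_2=\sqrt h\,[L_{j-1}^\top]\le\sqrt h\,\|L_{j-1}P\|_2=\sqrt h\,\beta_{j-2}.$$
Adding these bounds completes the proof. ∎

*Proof of Proposition A.1.* Let $\mathbf u=\sum_{j=2}^J\rho^ju_j(t)$ and $\mathbf w=\sum_{j=2}^J\rho^jw_j(t)$. We have
$$\sum_{j=2}^J\rho^j(B_{j-1}-B_j)\le(\rho-1)\mathbf B+\rho B_1,$$
and likewise for $A$. Since $\rho^Jd^{-1/4}=1$ and $\rho-1\le C\theta$, Lemma A.3 gives
$$\mathbf w\le C\theta\,\mathbf B(t)+\Gamma,\qquad \mathbf u\le C\theta\,\mathbf A(t)+C\mathbf B(t)+\Gamma. \tag{13}$$

Write $|\beta|_\rho^2=\sum_{j=1}^J\rho^j\beta_j^2$, and similarly for $\alpha$. The terms $\alpha_1,\beta_1,\beta_2$ are at most $\Gamma$. By Lemma A.4 and Minkowski's inequality,
$$|\alpha|_\rho\le\sqrt{\mathbf u}+2\sqrt{h\rho}\,|\alpha|_\rho+\Gamma,\qquad |\beta|_\rho\le(1+\sqrt\rho)\sqrt{\mathbf w}+3\rho\sqrt h\,|\beta|_\rho+\Gamma .$$
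Our choice of $h$ makes $2\sqrt{h\rho}$ and $3\rho\sqrt h$ at most $1/2$. Hence $|\alpha|_\rho^2\le C\mathbf u+\Gamma$ and $|\beta|_\rho^2\le C\mathbf w+\Gamma$. Combining these with (11) and (13) proves the proposition. ∎

## Appendix B. Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.* Define $\lambda\in(0,1)$ by $\frac{1+\lambda}{1-\lambda}=\sqrt{3\kappa/4}$, and set
$$\Lambda=(1+\lambda^2)I-\lambda W,\qquad J=\Big\lfloor\frac{\log d}{13\log(1/\lambda)}\Big\rfloor .$$
Since $\kappa\ge2$, we have $\lambda\ge1/10$ and $\log(1/\lambda)\asymp\kappa^{-1/2}$. Thus
$$J\ge\tfrac1{100}\log d,\qquad J\asymp\sqrt\kappa\log d,\qquad \lambda^J\ge d^{-1/13}.$$
Choose $c$ so small that Theorem 4.1 applies and each of the fixed powers of $J\kappa$ arising below is at most $d^{1/200}$.

Work on the event of Theorem 3.1 with $\epsilon=1/8$. The spectrum of $\Lambda$ is within $d^{-1/2}$ of $[(1-\lambda)^2,(1+\lambda)^2]$. It therefore lies in $[\mu,\kappa\mu]$ with $\mu=\frac78(1-\lambda)^2$, so $\Lambda$ is a valid input. We also have $\|\Lambda^{-1}\|_{\rm op}\le C\kappa$ and $\|U_J(W)\|_{\rm op}\le CJ$. By (3) and (5),
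$$\operatorname{tr}\Lambda^{-1}=d+O(d^{1/4}),\qquad \operatorname{tr}\big(U_J(W)\Lambda^{-1}\big)=d\lambda^J+O(d^{1/4}). \tag{14}$$

For $X\sim N(0,\Lambda^{-1})$, these are the means of $|X|^2$ and $X^\top U_J(W)X$. Both variances are at most $Cd(J\kappa)^2$. By Chebyshev's inequality, the set
$$\{x:\ x^\top U_J(W)x>d^{-1/12}|x|^2\}$$
has target probability $1-o(1)$.

By (7), the output of the algorithm lies in this set with probability $o(1)$, on average over $W$. Some valid $\Lambda$ thus has total variation error $1-o(1)$. ∎

*Proof of Corollary 4.1.* Use the same $\Lambda$ and $J$, since rescaling $\Lambda$ does not affect relative error. The minimizer is $x^*=\Lambda^{-1}e_1$, and $|x^*|\le C\kappa$.

Given the eigenvalues of $W$, orthogonal invariance shows that $e_1^\top U_J(W)x^*$ has mean $d^{-1}\operatorname{tr}(U_J(W)\Lambda^{-1})$ and variance at most $C(J\kappa)^2/d$. By (14), it is at least $d^{-1/13}/2$ with probability $1-o(1)$.

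On this event, any output with $|X-x^*|\le d^{-1/10}|x^*|$ satisfies
$$e_1^\top U_J(W)X\ge\tfrac12d^{-1/13}-CJ\kappa\,d^{-1/10}>d^{-1/12}|X| .$$
By (7), this has probability $o(1)$. ∎

## Appendix C. Proof of Theorem 4.3

Let $\xi\sim N(0,I)$ be independent of $W$. For $0\le\lambda\le1$, define
$$\widehat W=W+\frac{\lambda}{d+1}\xi\xi^\top .$$
The theorem rests on the following bound.

**Proposition C.1.** *If an algorithm makes at most $n\lfloor d/8\rfloor\le d^2/2$ linear measurements of $\widehat W$ and outputs a unit vector $v$, then $\mathbb E(v\cdot\xi)^2\le n^2+2$.*

*Proof of Theorem 4.3.* By Theorem 4.2, we may assume $\kappa\ge d^c$. Set
$$\eta=\sqrt{12/\kappa},\qquad \lambda=1-\eta,\qquad k=\lfloor10^{-8}/\eta\rfloor .$$
Then $k\to\infty$ and $d\eta^3\ge d^{3\delta/2}$. Suppose a sampler uses at most $kd$ measurements. We run it on
$$\Lambda=(1+\lambda^2)I-\lambda\widehat W=\Lambda_0-\frac{\lambda^2}{d+1}\xi\xi^\top,\qquad \Lambda_0=(1+\lambda^2)I-\lambda W .$$

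*Step 1: resolvent estimates.* For $s\in\{1+\eta/2,\ 1,\ 1-1/k\}$, put $a(s)=(1-s)(1-\lambda^2s)/s$ and $z=\lambda s\le1-\eta/2$. Then
$$G_s:=(\Lambda_0+a(s)I)^{-1}=s\big((1+z^2)I-zW\big)^{-1}.$$
Apply Theorem 3.1 with $\epsilon=\delta/2$. It gives $\|W\|_{\rm op}\le2+o(\eta^2)$, so $0\prec G_s\preceq C\eta^{-2}I$. By (3) and (5),
$$\operatorname{tr}G_s=d(s+o(\eta)),\qquad \operatorname{tr}G_s^2\le Cd/\eta .$$
Since $d\eta^3\to\infty$, Chebyshev's inequality gives $\xi^\top G_s\xi=d(s+o(\eta))$ with probability $1-o(1)$. We work on this event for all three values of $s$.

Since $1-\lambda^2s\ge\eta$, we have $\frac{\lambda^2}{d+1}\xi^\top G_s\xi<1$. Thus $\Lambda+a(s)I\succ0$, and the Sherman–Morrison formula gives
$$\xi^\top(\Lambda+a(s)I)^{-1}\xi=(1+o(1))\frac{ds}{1-\lambda^2s}.$$
The first value of $s$ has $a(s)\le-\eta^2/3$. Together with $\Lambda\preceq\Lambda_0$, this gives $\frac{\eta^2}3I\preceq\Lambda\preceq4I$, so $\Lambda$ is a valid input.

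Write $a=a(1-1/k)$, which lies in $[k^{-2},3k^{-2}]$. The other two values of $s$ give
$$\xi^\top\Lambda^{-1}\xi\ge\frac d{3\eta},\qquad \xi^\top(\Lambda+aI)^{-1}\xi\le2dk,\qquad \operatorname{tr}\Lambda^{-1}-\operatorname{tr}(\Lambda+aI)^{-1}\le\frac{2d}k. \tag{15}$$
For the last bound, note that $(\Lambda+aI)^{-1}\succeq G_{1-1/k}$. Also, $\Lambda^{-1}-G_1$ has rank one and operator norm at most $3\eta^{-2}=o(d\eta)$.

*Step 2: filtering the sample.* Define a polynomial $q$ of degree $k$ by
$$q(4\sin^2\omega)=\frac{\sin((2k+1)\omega)}{(2k+1)\sin\omega}=\frac1{2k+1}\sum_{|j|\le k}\cos2j\omega .$$
For $y\in(0,4]$, these two expressions give
$$q(y)^2\le\min\Big\{1,\frac1{k^2y}\Big\}\le\frac{2a}{y+a},\qquad 1-q(y)^2\le\min\{1,k^2y\}\le\frac{4y}{y+a}.$$
By (15),
$$\operatorname{tr}\big(q(\Lambda)^2\Lambda^{-1}\big)\le\frac{4d}k,\qquad \xi^\top q(\Lambda)^2\Lambda^{-1}\xi\ge\frac d{3\eta}-8dk\ge\frac d{4\eta}.$$

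Fix $(W,\xi)$, draw $X\sim N(0,\Lambda^{-1})$, and let $Y=q(\Lambda)X$. With probability at least $0.9$, we have $|Y|^2\le40d/k$. The variable $Y\cdot\xi$ is a centered Gaussian, so with probability at least $0.92$ we have $(Y\cdot\xi)^2\ge d/(400\eta)$. Hence $v=Y/|Y|$ satisfies
$$(v\cdot\xi)^2\ge\frac k{16000\,\eta} \tag{16}$$
with probability at least $0.82$.

*Step 3: the contradiction.* Take $X$ from the sampler instead, and choose $v$ arbitrarily if $Y=0$. Then (16) holds with overall probability at least $0.3$. Computing $Y$ takes $k$ matrix–vector products, so the whole procedure uses at most $2kd\le17k\lfloor d/8\rfloor$ measurements. Proposition C.1 gives
$$\frac{0.3\,k}{16000\,\eta}\le289k^2+2\le300k^2 .$$
This contradicts $k\eta\le10^{-8}$. Every sampler therefore needs more than $kd$ measurements. ∎

### C.1 Proof of Proposition C.1

Define $Z_t,S_t,N_t$ as before, so that (2) holds. The normalized answers are
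$$y_t=\langle M_t,\widehat W\rangle/\sigma=g_t+\tfrac\lambda2\,\xi^\top Z_t\xi .$$
Given $\xi$, the algorithm measures $W$ adaptively, so the $g_t$ are independent standard Gaussians. Put
$$\psi_t=\lambda\sum_{s\le t}g_sZ_s\xi,\qquad \mathcal I_t=\mathbb E\,\xi^\top S_t\xi .$$
The process $\psi_t$ is a martingale given $\xi$. Therefore
$$\mathbb E|\psi_{t'}-\psi_t|^2=\lambda^2(\mathcal I_{t'}-\mathcal I_t)\le\mathcal I_{t'}-\mathcal I_t. \tag{17}$$

**Lemma C.1.** *If $Q\succeq0$ is a bounded function of $y_1,\dots,y_t$, then*
$$\mathbb E\,\xi^\top Q\xi\le2\,\mathbb E\operatorname{tr}Q+\mathbb E\,\psi_t^\top Q\psi_t .$$

*Proof.* The joint density of $(\xi,y_1,\dots,y_t)$ is proportional to
$$\exp\Big(-\tfrac12|\xi|^2-\tfrac12\sum_{s\le t}\big(y_s-\tfrac\lambda2\xi^\top Z_s\xi\big)^2\Big),$$
where $Z_s$ depends only on earlier answers. Its logarithmic gradient in $\xi$ is $\psi_t-\xi$. Integration by parts in $\xi$ gives
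$$\mathbb E\,\xi^\top Q\xi=\mathbb E\operatorname{tr}Q+\mathbb E\,\xi^\top Q\psi_t .$$
The claim follows from $2\xi^\top Q\psi_t\le\xi^\top Q\xi+\psi_t^\top Q\psi_t$. ∎

*Proof of Proposition C.1.* Lemma C.1 with $Q=S_t$, together with (17), gives
$$\mathbb E\,\psi_t^\top N_t\psi_t=\mathbb E|\psi_t|^2-\mathbb E\,\psi_t^\top S_t\psi_t\le2\sigma^2t .$$

Let $m=\lfloor d/8\rfloor$, $t=im$, $t'=t+m$ and $Q=S_{t'}-S_t$. By (2), we have $Q\preceq N_t$ and $\|Q\|_{\rm op}\le\operatorname{tr}Q\le1/4$. Also $\sigma^2t\le i/4$. Applying Lemma C.1 at time $t'$ gives
$$\begin{aligned}\mathcal I_{t'}-\mathcal I_t&\le\tfrac12+\mathbb E\,\psi_{t'}^\top Q\psi_{t'}\\&\le\tfrac12+2\,\mathbb E\,\psi_t^\top N_t\psi_t+\tfrac12\mathbb E|\psi_{t'}-\psi_t|^2\\&\le\tfrac12+i+\tfrac12(\mathcal I_{t'}-\mathcal I_t).\end{aligned}$$
Thus $\mathcal I_{(i+1)m}-\mathcal I_{im}\le2i+1$, and summing gives $\mathcal I_{nm}\le n^2$. Finally, Lemma C.1 with $Q=vv^\top$ and (17) yield
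$$\mathbb E(v\cdot\xi)^2\le2+\mathbb E|\psi_{nm}|^2\le n^2+2. \qquad\blacksquare$$

## Appendix D. Proof of Proposition 4.1

For $f\in\mathcal G_\kappa$, we have $\partial_if(x)=f(x+e_i)-f(x)-f(e_i)$. A gradient thus costs at most $2d+1$ values, and the first claim follows from Theorem 3.2.

Now fix $\kappa$ and $f\in\mathcal C_\kappa$. Start the Gibbs sampler from $N(0,I/\kappa)$, whose density relative to $p$ is at most $\kappa^{d/2}$. By Theorem 3.2 and Pinsker's inequality, $O_\kappa(d\log d)$ updates give total variation error at most $1/10$.

It remains to bound the cost of an update. Every iterate $X$ has relative entropy at most $\frac d2\log\kappa$ with respect to $p$. Also $\mathbb E_pe^{|x|^2/4}\le(2\kappa)^{d/2}$. The variational formula for relative entropy gives $\mathbb E|X|^2=O_\kappa(d)$. Since $|\nabla f(x)|\le\kappa|x|$, a uniformly chosen coordinate $i$ satisfies $\mathbb E|\partial_if(X)|^2=O_\kappa(1)$.

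Let $\phi(s)=f(X+se_i)$. A gradient step of size $1/\kappa$ multiplies $|\phi'|$ by at most $1-1/\kappa$. We therefore reach a point $s_0$ with $|\phi'(s_0)|\le1$ after $O_\kappa(1)$ queries in expectation. We then use rejection sampling with the Gaussian envelope
$$e^{-\phi(s_0+s)}\le\exp\big(-\phi(s_0)-\phi'(s_0)s-s^2/2\big).$$
Each trial is accepted with probability at least $(e\kappa)^{-1/2}$.

The expected total number of queries is thus $O_\kappa(d\log d)$. Stopping at ten times this bound adds at most $1/10$ to the error. The matching lower bounds are given by Theorem 4.2. ∎
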